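# Optimizing fire allocation in a NCW-type model whose supply agents can disconnect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the NCW-type Lanchester model of Nguyen, Vu, Ta, Bui and Hy, in which the attrition rate of a Red force is a positive constant plus linear contributions of $n$ supply agents. We allow Red to disconnect any agent for any fraction of the time. A disconnected agent supplies nothing, and fire directed at it is lost. Blue maximizes its troops at the end of the battle. One equation in the threatening rates determines the force Blue needs to within a factor $2/\sqrt3$, whether or not Blue adapts its fire during the battle. The option to disconnect multiplies this force by at most $\sqrt{\kappa_n}$, for an explicit constant $\kappa_n\sim n$, and this bound is sharp for every $n$. Among plans fixed in advance, every optimal one fires at the Red force throughout. During each period of fire at an agent, the share of that agent is proportional to Red's remaining troops. If supply at most triples the attrition rate, the optimal plans are found by minimizing an explicit function.

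## 1 Introduction

Lanchester [1] described a battle by differential equations in 1916, and Deitchman [2] adapted the equations to guerrilla warfare in 1962. Once there are several targets, one must decide how to divide the fire among them. Taylor [3] treated this question by optimal control, and Lin and MacKay [4] solved it for the linear model of one force against many. The related problem of dividing troops among separate battles was studied by Kaplan, Kress and Szechtman [5] and, recently, by Slavík and Švígler [6].

Models in which both parties make decisions go back to Weiss [7], Isaacs [8] and Kawara [9], where each party distributes its own fire. Taylor and Brown [10] showed that the choice of objective can make it optimal to split supporting fire. The trade-off between staying in action and escaping enemy fire was analyzed for artillery by Shim and Atkinson [11].

Motivated by Network Centric Warfare (NCW), Kim, Moon and Shin [12] introduced a model in which the attrition rate of the Red force depends on a supporting unit that can itself be attacked. Nguyen, Vu, Ta, Bui and Hy [13] extended it to $n$ supply agents, each with a "fully connected" and a "fully disconnected" attrition rate; see also [14, 15]. They attach a "threatening rate" to each target and prescribe that Blue concentrate on the largest one until that target is eliminated.

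In these supply models Red is passive, and an agent becomes disconnected only by being destroyed. But a convoy can halt, and a transmitter can fall silent. If Red disconnects whichever agent is under fire, a concentrated attack on that agent achieves nothing. We therefore ask how Blue should fire when Red controls the connections, and how much this control is worth to Red. To our knowledge, the question has not been studied.

In this work we keep the linear supply functions of [13], assume that Red can still inflict losses without supply, and count Blue's troops at the end of the battle. We obtain three results for any number of agents.

- Red can lower every large threatening rate to a common level $\beta$. This gives a square law for the force Blue needs, accurate to within a factor $2/\sqrt3<1.16$ (Theorem 1).
- We find the exact worst-case factor by which disconnection increases this force. It is about $1.31$ for one agent, $1.58$ for two, and asymptotically $\sqrt n$. Blue achieves it with a plan that uses no information about the agents except their number (Theorem 2).
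- We determine the form of every optimal plan fixed in advance. Blue never concentrates on an agent, and the threatening rates order the periods during which the agents are under fire. If supply at most triples Red's attrition rate, each attacked agent has a single such period, which begins with the battle (Theorem 3).

We borrow the change of time variable from [13], but none of the optimality statements of [12–15]. Our use of verification functions follows Isaacs [8]. Section 2 contains the model and the proofs, and Section 3 gives numerical examples.

## 2 Main Results

### 2.1 The Model

We use the following notation.

- $B$, $R$, $A^i$ $(i=1,\dots,n)$: the Blue force, the Red force and the supply agents, with positive initial sizes $B_0,R_0,A_0^i$.
- $r_R,r_i>0$: the attrition rates of $B$ against $R$ and $A^i$.
- $0\le\alpha_d^i<\alpha_c^i$: the fully disconnected and fully connected attrition rates.
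- $w_i=\alpha_c^i-\alpha_d^i$, $\;c=\sum_i\alpha_d^i$, $\;F=\sum_i\alpha_c^i$. We assume $c>0$.
- $p=(p_0,\dots,p_n)$: Blue's fire allocation, with $p_i\ge0$ and $\sum_i p_i=1$.
- $q_i\in[0,1]$: the fraction of time for which Red keeps $A^i$ connected.

An agent is connected in bursts too short for Blue to react to, so only the fraction $q_i$ of the fire assigned to it takes effect. The battle is governed by

$$
\frac{dB}{dt}=-\Big(c+\sum_{i=1}^n q_iw_i\frac{A^i}{A^i_0}\Big)R,\qquad
\frac{dR}{dt}=-p_0r_RB,\qquad
\frac{dA^i}{dt}=-p_iq_ir_iB, \tag{1}
$$

where each variable stops at zero. For $q\equiv1$ this is the model of [13], whose threatening rates are

$$
b_0=r_RF,\qquad b_i=\frac{r_iw_iR_0}{A_0^i}.
$$

We number the agents so that $b_1\ge\dots\ge b_n$.

As in [13], we use Blue's cumulative fire $x=\int_0^tB$ as the independent variable, and write a prime for $d/dx$. Put

$$
y=\frac R{r_R},\qquad y_0=\frac{R_0}{r_R},\qquad f_i=w_i\frac{A^i}{A_0^i},\qquad \rho_i=\frac{b_i}{R_0},\qquad G=c+\sum_iq_if_i .
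$$

Thus $G$ is Red's current attrition rate, and (1) becomes

$$
y=\Big(y_0-\int_0^xp_0\Big)_+,\qquad f_i=\Big(w_i-\rho_i\int_0^xp_iq_i\Big)_+,\qquad (B^2)'=-2r_R\,yG .
$$

Define the cost

$$
J(p,q)=\int_0^\infty yG\,dx .
$$

If $B_0^2>2r_RJ$, Blue wins with $\sqrt{B_0^2-2r_RJ}$ troops. If $B_0^2<2r_RJ$, Blue is annihilated. So Blue minimizes $J$ and Red maximizes it.

A *plan* is a measurable function $p(x)$. Its cost is $K(p)=\sup_qJ(p,q)$, the supremum being over measurable $q(x)$. We consider three values.

- $V_0=\inf_pJ(p,1)$ is the optimal cost when Red cannot disconnect.
- $V_*$ is the supremum of the costs that Red can enforce, against every measurable $p$, by a feedback rule $q=q(y,f_1,\dots,f_n)$ with well-defined trajectories.
- $V=\inf_pK(p)$ is the optimal cost of a plan.

Clearly $V_0\le V_*\le V$. Let $N_0\le N_*\le N$ be the corresponding forces, so that $N=\sqrt{2r_RV}$, and similarly for the others. With more than $N$ troops Blue wins by a plan fixed in advance. With fewer than $N_*$ it loses, however it adapts its fire.

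### 2.2 A square law

For $0\le\theta<1$ let

$$
\psi(\theta)=\int_0^1\frac{2u\,du}{1-\theta u}=\frac{2\,(-\ln(1-\theta)-\theta)}{\theta^2}.
$$

This function increases from $\psi(0)=1$ to $\infty$.

**Lemma 1.**

(a) *Let $p$ be a plan with $\int y\,dx<\infty$, and let $v$ be absolutely continuous with $v(0)=0$ and $0\le v'\le1-p_0$. Then $\int y\,dx\ge y_0^2/2$, and for all $w,\rho>0$,*

$$
\int_0^\infty y\,(w-\rho v)_+\,dx\ \ge\ \min\Big\{\frac{wy_0^2}2,\ \frac{w^2y_0}{2\rho}\Big\}.
$$

(b) *Let $p_i=a_iy$ for $i\ge1$, with constants $a_i\ge0$ such that $\theta=y_0\sum_ia_i<1$. Then $\int y\,dx=\psi(\theta)y_0^2/2$, and for every $q$,*

$$
\int_0^\infty y\,q_if_i\,dx\ \le\ \min\Big\{\psi(\theta)\frac{w_iy_0^2}2,\ \frac{w_i^2}{2\rho_ia_i}\Big\}.
$$

*Proof.* (a) Since $y\to0$, we have $\int y\ge\int yp_0=y_0^2/2$. Put $g(v)=(w-\rho v)_+$, and let $\bar v(u)$ be the value of $v$ when $y$ first reaches $u$. By Fubini's theorem and a change of variables,

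$$
\int yg(v)\,dx\ \ge\ \int yg(v)(v'+p_0)\,dx=\int_0^{y_0}\Big(\int_0^{\bar v(u)}g+u\,g(\bar v(u))\Big)du .
$$

The function $g(\bar v(u))$ is nondecreasing in $u$. By Chebyshev's integral inequality, replacing the factor $u$ by $y_0/2$ does not increase the right side. The function $v\mapsto\int_0^vg+y_0g(v)/2$ is concave on $[0,w/\rho]$ and constant afterwards. Hence it is at least $\min\{wy_0/2,\ w^2/(2\rho)\}$.

(b) We have $y'=-(1-\theta y/y_0)$, which gives $\int y$ and the first bound. For the second, note that $yq_if_i=-f_if_i'/(\rho_ia_i)$ when $a_i>0$. ∎

Connecting an agent at a constant level $q_i$ multiplies both its contribution and its vulnerability by $q_i$. Its threatening rate therefore becomes $q_i^2b_i$. Red can use this to bring every agent's rate down to that of the Red force itself. The resulting common level $\beta$ solves

$$
\beta=r_R\Big(c+\sum_{i=1}^nw_i\bar q_i\Big),\qquad \bar q_i=\min\Big\{1,\sqrt{\beta/b_i}\Big\}. \tag{2}
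$$

After division by $\beta$, the right side decreases strictly from $\infty$ to $0$. So (2) has exactly one positive root.

**Theorem 1.** *We have*

$$
\frac{R_0\sqrt\beta}{r_R}\ \le\ N_*\ \le\ N\ \le\ \frac2{\sqrt3}\,\frac{R_0\sqrt\beta}{r_R}.
$$

*Red enforces the lower bound with the constant levels $\bar q_i$. Blue achieves the upper bound by taking $p_i=\dfrac{r_R\bar q_iw_i}{\beta}\,\dfrac R{R_0}$ for the agents with $b_i>\beta$ and directing all other fire at $R$.*

*Proof.* Put $\gamma=\beta/r_R$ and $\bar\rho=\gamma/y_0$. Then $\bar q_i^2\rho_i\le\bar\rho$, with equality when $b_i>\beta$.

If $q=\bar q$, then $G\ge(\gamma-\bar\rho v)_+$, where $v=\int_0^x(1-p_0)$. Either $\int y=\infty$, so that $J=\infty$, or Lemma 1(a) gives $J\ge\gamma y_0^2/2$. This is the lower bound.

Blue's plan has $a_i=\bar q_iw_i/(\gamma y_0)$ for the attacked agents, and $\theta=y_0\sum_ia_i<1$ because $c>0$. By Lemma 1(b), an attacked agent costs at most $w_i^2/(2\rho_ia_i)=\bar q_iw_iy_0^2/2$. These bounds add up to $\theta\gamma y_0^2/2$. The constant $c$ and the remaining $w_i$ add up to $(1-\theta)\gamma$. Hence

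$$
K(p)\le h(\theta)\,\frac{\gamma y_0^2}2,\qquad h(\theta)=\theta+(1-\theta)\psi(\theta)=1+\theta-\sum_{k\ge1}\frac{2\theta^k}{(k+1)(k+2)} .
$$

The series shows that $h$ is concave. The closed form gives $h(0.7)<1.318$ and $0<h'(0.7)<0.04$. Bounding $h$ by its tangent at $0.7$, we get $h<1.33<4/3$ on $[0,1)$. ∎

In particular, a Blue force that commits to a plan needs less than 16% more troops than one that observes the battle and adapts.

Concentration, in contrast, can be arbitrarily expensive. Suppose Blue always fires at a single target. Red disconnects an agent exactly while it is that target, so no agent is ever hit and $J\ge\int Fyp_0\,dx=Fy_0^2/2$. Blue then needs $R_0\sqrt{b_0}/r_R$ troops, as many as if it ignored the supply. When all $b_i$ with $i\ge1$ grow, $b_0/\beta$ tends to $F/c$, which can be arbitrarily large.

### 2.3 The worth of disconnection

Let $\kappa_n$ be the unique root in $(n,\infty)$ of

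$$
\kappa=\psi(n/\kappa).
$$

Equivalently, $\kappa_n=n/\theta$, where $\theta\in(0,1)$ solves $1-\theta=e^{-(1+n/2)\theta}$. In particular $\kappa_n/n\to1$.

| $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa_n$ | 1.716 | 2.510 | 3.361 | 5.176 | 10.025 |
| $\sqrt{\kappa_n}$ | 1.310 | 1.584 | 1.833 | 2.275 | 3.166 |

**Theorem 2.** *For all values of the parameters, the plan*

$$
p_1=\dots=p_n=\frac{R}{\kappa_nR_0} \tag{3}
$$

*costs at most $\kappa_nV_0$. Moreover, for each $n$,*

$$
\sup\frac{N_*}{N_0}=\sup\frac N{N_0}=\sqrt{\kappa_n},
$$

*where the suprema are over all models with $n$ agents.*

*Proof.* Write $\kappa=\kappa_n$, $\theta=n/\kappa$ and $d_i=\min\{w_iy_0^2/2,\ w_i^2y_0/(2\rho_i)\}$. Applying Lemma 1(a) to each agent, with $v=\int_0^xp_i$, gives

$$
V_0\ge cy_0^2/2+\sum_id_i .
$$

Plan (3) has $a_i=1/(\kappa y_0)$ and $\psi(\theta)=\kappa$. By Lemma 1(b) it costs at most $\kappa(cy_0^2/2+\sum_id_i)\le\kappa V_0$.

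It remains to find models in which $V_*/V_0$ is close to $\kappa$. Take $c=y_0=1$. For $y>0$ and $S\ge0$ define

$$
W(y,S)=\inf_{0<a<1/y}\Big(\frac{S^2}a+\int_0^y\frac{u\,du}{1-au}\Big),\qquad I(a,y)=\int_0^y\frac{u^2\,du}{(1-au)^2}.
$$

The minimized expression is convex in $a$, and it is stationary when $S=a\sqrt{I(a,y)}$. On $0\le a<1/y$, the right side of this equation has positive derivative and increases from $0$ to $\infty$. So the equation defines a smooth function $a(y,S)$ for $y>0$, $S\ge0$. Consequently $W=aI+\int_0^yu(1-au)^{-1}du$ is smooth there, with

$$
W_y=\frac y{1-ay},\qquad W_S=2\sqrt I .
$$

The smooth positive function $\chi=2W_y/W_S$ satisfies $\chi S=aW_y$, and hence

$$
y(1+\chi S)=W_y. \tag{4}
$$

Put $S_0=\theta\sqrt{I(\theta,1)}$ and $z=(S_0/n)^2$. Then

$$
W(1,S_0)=\frac{n^2z}\theta+\frac{\psi(\theta)}2=\kappa\Big(nz+\frac12\Big).
$$

For large $M$, choose agents with $\rho_i=M^{n+1-i}$ and $w_i=\sqrt{2\rho_iz}$. If Red cannot disconnect, Blue may destroy $A^1,\dots,A^n,R$ in this order. Therefore

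$$
V_0\le\sum_i\Big(z+\frac{w_i}{\rho_i}\Big(1+\sum_{j>i}w_j\Big)\Big)+\frac12\ \longrightarrow\ nz+\frac12\qquad(M\to\infty),
$$

because $w_i/\rho_i\to0$ and $w_iw_j/\rho_i=2z\sqrt{\rho_j/\rho_i}\to0$ for $j>i$.

Now let $S=\sum_if_i/\sqrt{2\rho_i}$, which starts at $S_0$ and does not increase. Fix $\varepsilon\in(0,1)$. Let Red use

$$
q_i=\frac{\chi(y,S)}{\sqrt{2\rho_i}}
$$

while $y>\varepsilon$, and $q=0$ afterwards. This rule is admissible for large $M$, since $\chi$ is bounded on $[\varepsilon,1]\times[0,S_0]$. While $y>\varepsilon$ we have $G=1+\chi S$ and, for every $p$,

$$
S'\ge-(1-p_0)\chi/2 .
$$

By (4), it follows that

$$
W(y,S)'\ge-p_0W_y-(1-p_0)W_y=-yG .
$$

If $y$ never reaches $\varepsilon$, then $J=\infty$. Otherwise $J\ge W(1,S_0)-W(\varepsilon,S_0)$. The choice $a=1/(2\varepsilon)$ shows that $W(\varepsilon,S_0)\le2\varepsilon S_0^2+\varepsilon^2$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $\liminf V_*/V_0\ge\kappa$. ∎

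Plan (3) hedges between attacking an agent and tolerating it, in the manner of the rent-or-buy strategies of [16].

### 2.4 Optimal fire allocation of Blue force

We now describe the plans that attain $V$.

**Theorem 3.** *An optimal plan exists. For every optimal plan there are open, possibly empty, subsets $O_1\supseteq\dots\supseteq O_n$ of $(0,y_0)$ such that the following hold almost everywhere during the battle.*

(a) *The Red force is always under fire: $p_0\ge c/F$.*

(b) *We have $p_i=0$ when $y\notin O_i$, and $p_i/y$ is a positive constant on each component of $O_i$.*

(c) *Red has a best reply under which no agent is destroyed, $q_i=1$ when $y\notin O_i$, and*

$$
0<q_i<1,\qquad p_i=\frac{q_if_i}{G}\qquad\text{when }y\in O_i .
$$

*If $O_1\ne\emptyset$, then under this reply $\rho_1R=2r_RG$ at the moment when fire at the agents finally stops.*

(d) *If $F\le3c$, then $O_i=(\ell_i,y_0)$ for some $\ell_i\le y_0$, and*

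$$
V=\min\Big\{cD(y_0)+\sum_{i=1}^n\Big(\frac{w_i^2}{2\rho_ia_i}+\frac{\rho_ia_i}2D(\ell_i)^2\Big)\Big\},\qquad
D(\ell)=\int_0^\ell\frac{u\,du}{1-u\sum_{j:\,\ell_j<u}a_j}. \tag{5}
$$

*The minimum is over $a_i>0$ and $0\le\ell_1\le\dots\le\ell_n\le y_0$ with $y_0\sum_{\ell_j<y_0}a_j<1$. The optimal plans are exactly those obtained from a minimizer by setting $p_i=a_iy$ while $y>\ell_i$, and $p_i=0$ afterwards.*

The proof separates the agents by putting a price on fire. We use the clock

$$
s=\int_x^\infty y,
$$

which runs from $T=\int_0^\infty y$ at the start of the battle down to $0$ at its end. A dot denotes $d/ds$. With $a_i=p_i/y$ we have

$$
\dot y=\frac1y-\sum_ia_i,\qquad K(p)=cT+\sum_i\varphi_i(a_i). \tag{6}
$$

Here, omitting the index of the agent,

$$
\varphi(a)=\sup_q\int_0^Tqf\,ds,\qquad f(s)=\Big(w-\rho\int_s^Taq\Big)_+ .
$$

We call $f$ the trajectory of $(a,q)$. As a supremum of convex functionals, $\varphi$ is convex. Let $\mathcal C$ be the set of bounded measurable functions $a\ge0$ on $[0,T]$ that vanish near $0$.

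**Lemma 2.** *Let $\lambda$ be positive and continuously differentiable on $(0,T]$, and proportional to $\sqrt s$ near $0$. Define $m$ and $q^*$ by*

$$
q^*=\min\{1,\lambda/m\},\qquad \dot m=\rho q^*,\qquad m=\rho s\ \text{ near }0 .
$$

*Then $a$ minimizes $\varphi(a)+\int\lambda a$ over $\mathcal C$ if and only if*

$$
a=\omega f^*/m,\qquad 0\le\omega\le1,\qquad \omega=1\text{ where }m>\lambda,\qquad\omega=0\text{ where }m<\lambda, \tag{7}
$$

*where $f^*$ is the trajectory of $(a,q^*)$ and $\omega$ is measurable. In that case $f^*>0$, and $q^*$ attains the supremum $\varphi(a)$.*

*Proof.* Put $C=wm(T)/\rho$. For any $a\in\mathcal C$, integrating the derivative of $mf^*/\rho$ gives

$$
C=\int q^*f^*+\int mq^*a\,\mathbf 1_{\{f^*>0\}}\ \le\ \varphi(a)+\int\lambda a, \tag{8}
$$

because $mq^*\le\lambda$.

Each $\omega$ as in (7) determines a function $a\in\mathcal C$ through the linear equation $\dot f^*=\rho\omega q^*f^*/m$, $f^*(T)=w$, whose solution is positive. Since $(1-\omega)q^*=1-\omega$, we have

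$$
\frac d{ds}\frac m{f^*}=\frac{\rho(1-\omega)}{f^*},\qquad \frac d{ds}(mf^*)=\rho(1+\omega)q^*f^*,\qquad \lambda a=\omega q^*f^* . \tag{9}
$$

We show that this $a$ gives equality in (8), and include two perturbations that will be needed later. Let $k>0$, let $q$ be arbitrary, and let $f$ be the trajectory of $(ka,q)$. Put

$$
U=\frac m{2\rho}\Big(\frac{f^2}{kf^*}+kf^*\Big).
$$

By (9) and the arithmetic–geometric mean inequality,

$$
\dot U-qf-k\lambda a=(1-\omega)\Big(\frac{f^2}{2kf^*}+\frac{kf^*}2-qf\Big)\ge0 .
$$

Choose $s_0>0$ with $m<\lambda$ on $(0,s_0]$, and put $\bar f=f^*(s_0)$. Integration gives

$$
\int_{s_0}^Tqf\ \le\ \frac{k+k^{-1}}2\,C-k\int\lambda a-\frac{s_0}2\Big(\frac{f(s_0)^2}{k\bar f}+k\bar f\Big).
$$

The agent is not under fire in the last phase $[0,s_0]$. If this phase is given the length $s_0+\delta>0$, it contributes at most $(s_0+\delta)f(s_0)$. Maximizing over $f(s_0)$, we find that the agent costs at most

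$$
\frac{k+k^{-1}}2\,C-k\int\lambda a+k\bar f\Big(\delta+\frac{\delta^2}{2s_0}\Big). \tag{10}
$$

For $k=1$ and $\delta=0$ this proves equality in (8). So the minimum is $C$, and every function (7) attains it.

Conversely, suppose equality holds in (8). Then $q^*$ attains $\varphi(a)$, and $a=0$ almost everywhere where $m<\lambda$ or $f^*=0$. Thus $f^*=w-\rho\int_s^Taq^*$ without truncation. The functional

$$
P(q)=\int_0^Tq\Big(w-\rho\int_s^Taq\Big)ds
$$

is at most $\varphi(a)$ and equals $\varphi(a)$ at $q^*$, so $q^*$ maximizes it. Its gradient at $q^*$ is

$$
f^*-a\rho\int_0^sq^*=f^*-am .
$$

Since $q^*>0$, this gradient is nonnegative almost everywhere, and it vanishes where $q^*<1$. This is (7). ∎

*Proof of Theorem 3.*

**1. Existence.** The set of plans is weak-* sequentially compact in $L^\infty$. For fixed $q$, weak-* convergence of plans implies pointwise convergence of $y$ and the $f_i$. By Fatou's lemma $J(\cdot,q)$ is lower semicontinuous, and hence so is $K$. Thus the value $V\le Fy_0^2/2$ is attained. Fix an optimal plan $p$.

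**2. Proof of (a).** Let $E=\{x:y>0,\ p_0<c/F\}$. We cancel the fire at the agents on $E$. Precisely, put $\tilde x(x)=\int_0^x(\mathbf 1_{E^c}+p_0\mathbf 1_E)$. Let $\tilde p(\tilde x(x))=p(x)$ for $x\notin E$, and let $\tilde p=(1,0,\dots,0)$ elsewhere.

Given a reply $\tilde q$ to $\tilde p$, take $q(x)=\tilde q(\tilde x(x))\mathbf 1_{E^c}(x)$. The two battles have the same $y$ and $f_i$ at corresponding points, so

$$
J(p,q)-J(\tilde p,\tilde q)\ge\int_Ey\,(c-p_0F)\,dx .
$$

The right side does not depend on $\tilde q$, and it is positive unless $E$ is null. So $E$ is null.

**3. The end of the battle.** Let $x_*$ be the point where $y=y_*=\min\{y_0,2c/\rho_1\}$. For any play of Red before $x_*$, put $G_*=c+\sum_if_i(x_*)$. Firing only at $R$ after $x_*$ costs at most $G_*y_*^2/2$.

If Blue follows $p$ instead and Red uses $q=1$ after $x_*$, then $G\ge\max\{c,\ G_*-\rho_1v\}$, where $v=\int_{x_*}^x(1-p_0)$. The remaining cost is then at least

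$$
\int_{x_*}^\infty y\big((1-p_0)c+p_0(G_*-\rho_1v)\big)dx=\frac{G_*y_*^2}2+\int_{x_*}^\infty y\Big(c-\frac{\rho_1y}2\Big)(1-p_0)\,dx .
$$

The last integral does not depend on Red's play, so by optimality it vanishes. Hence $p_0=1$ when $y<y_*$. It follows that each $a_i$ lies in $\mathcal C$ and that $y=\sqrt{2s}$ near $s=0$.

If all the $a_i$ vanish, we take $O_i=\emptyset$ and $q=1$, and only formula (5) remains to be proved; this is done in Step 8. Until then, assume that they do not all vanish.

**4. The price of fire.** Put $\mu(s)=\exp(-\int_s^Ty^{-2})$, which is proportional to $\sqrt s$ near $0$. For $\tilde a\in\mathcal C^n$ write $\Delta=\sum_i(\tilde a_i-a_i)$. We claim that

$$
\int\mu\Delta\le0\quad\Longrightarrow\quad\sum_i\varphi_i(\tilde a_i)\ge\sum_i\varphi_i(a_i),\ \text{ strictly unless }\Delta=0\text{ a.e.} \tag{11}
$$

By convexity, it suffices to prove this with $\tilde a$ replaced by $a+\varepsilon(\tilde a-a)$ for small $\varepsilon>0$. Let $\tilde y$ be the corresponding solution of the equation in (6), equal to $\sqrt{2s}$ near $0$. By (a) we have $\tilde y\sum_i\tilde a_i<1$, so $\tilde p_i=\tilde a_i\tilde y$ is an admissible allocation. Differentiating $\mu(\tilde y-y)$ gives

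$$
\tilde y(T)-y_0=\int_0^T\mu\Big(\frac{(\tilde y-y)^2}{y^2\tilde y}-\Delta\Big)ds .
$$

So $\tilde y(\tilde T)=y_0$ for some $\tilde T\le T$, with $\tilde T<T$ unless $\Delta=0$. The plan defined by $\tilde a$ on $[0,\tilde T]$ costs at most $c\tilde T+\sum_i\varphi_i(\tilde a_i)$, since any reply can be extended by $q=0$ on $(\tilde T,T]$. Optimality of $p$ now gives (11).

Thus $a$ minimizes a convex functional under one affine constraint, and $\tilde a=0$ satisfies this constraint strictly. By the Lagrange multiplier theorem for convex problems, there is $\Lambda\ge0$ such that each $a_i$ minimizes $\varphi_i(a_i)+\Lambda\int\mu a_i$ over $\mathcal C$.

We have $\Lambda>0$. Indeed, $\varphi_i(a_i)>0$, whereas $\varphi_i(M\mathbf 1_{[\delta,T]})\le w_i^2/(2\rho_iM)+w_i\delta$ can be arbitrarily small.

Apply Lemma 2 to each agent with $\lambda=\Lambda\mu$, noting that

$$
\dot\lambda=\lambda/y^2 .
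$$

From now on $m_i,\omega_i,q_i,f_i$ denote the functions $m,\omega,q^*,f^*$ of agent $i$. By the lemma, $q$ is a best reply and $f_i>0$.

**5. Proof of (b).** We first show that $\omega_j\in\{0,1\}$ almost everywhere. Otherwise $\varepsilon\le\omega_j\le1-\varepsilon$ on a set of positive measure, for some $\varepsilon>0$. For bounded $\xi$ supported in this set, solve

$$
\tilde a_j=\omega_j\tilde f/m_j+\xi,\qquad \dot{\tilde f}=\rho_jq_j\tilde a_j,\qquad\tilde f(T)=w_j .
$$

The map $\xi\mapsto\tilde a_j-a_j$ is linear and injective, and $\tilde a_j$ has the form (7) when $\xi$ is small. Choose a small $\xi\ne0$ with $\int\lambda(\tilde a_j-a_j)=0$. Lemma 2 gives $\varphi_j(\tilde a_j)=\varphi_j(a_j)$, contradicting the strict inequality in (11).

Next we show that $Z=\{m_i=\lambda\}$ is null. We use the fact that locally Lipschitz functions which agree on a set have equal derivatives almost everywhere on it. Thus $\dot\lambda=\rho_i$ almost everywhere on $Z$. The logarithmic derivative of $\dot\lambda=\lambda/y^2$ is $(1-2p_0)/y^2$, so $p_0=1/2$ almost everywhere on $Z$.

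If $Z$ had positive measure, then $H=\{j:\omega_j=1\}$ would be constant on a subset of positive measure, and on that subset

$$
\sum_{j\in H}\frac{f_j}{m_j}=\frac1{2y}.
$$

By (9) the left side has derivative zero almost everywhere there, while the right side has negative derivative. This is a contradiction.

Let $O_i$ be the image under $y$ of the open set $\{s\in(0,T):m_i>\lambda\}$. Then (b) follows from (7) and (9). The sets are nested because, by comparison of the differential equations, $\rho_i\ge\rho_j$ implies $m_i\ge m_j$.

**6. Proof of (c).** Where $m_i>\lambda$, we have $q_if_i=a_i\lambda$ with $a_i$ locally constant. Where $m_i<\lambda$, the function $q_if_i$ is locally constant. Hence, almost everywhere,

$$
\dot G=\dot\lambda\sum_ia_i=\frac d{ds}\frac\lambda y .
$$

So $G-\lambda/y$ is constant. We show that it is zero.

Choose $s_0>0$ with $m_1<\lambda$ on $(0,s_0]$. Multiply all the $a_i$ by $k$ and lengthen the last phase by $\delta$. We keep the clock unchanged on $[s_0,T]$, so that $\tilde y(s_0)=\sqrt{2(s_0+\delta)}$. Linearizing (6) gives

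$$
\Lambda\big(\tilde y(T)-y_0\big)=\frac{\lambda(s_0)}{y(s_0)}\,\delta-(k-1)\int\lambda\sum_ia_i+O\big(\delta^2+(k-1)^2\big).
$$

By the implicit function theorem, there is $k=1+O(\delta)$ with $\tilde y(T)=y_0$. By (a), the resulting plan is admissible for small $\delta$ of either sign. By (6) and (10), it costs at most

$$
V+\Big(G(s_0)-\frac{\lambda(s_0)}{y(s_0)}\Big)\delta+O(\delta^2).
$$

Therefore $\lambda=yG$. Where $m_i>\lambda$, we obtain $p_i=ya_i=yq_if_i/\lambda=q_if_i/G$.

Finally, at $s=\inf\{m_1>\lambda\}$ we have $y^2=2s$ and $\rho_1s=m_1=\lambda=yG$. Hence $\rho_1y=2G$, that is, $\rho_1R=2r_RG$.

**7. The sets $O_i$ when $F\le3c$.** Let $s^*$ be the first point of $(0,T]$ at which $s=y^2$, or $s^*=T$ if there is none. On $(0,s^*)$ we have $\dot\lambda<\lambda/s$, so $\lambda/s$ decreases strictly from $\infty$.

If $\lambda/s>\rho_i$ on all of $(0,s^*)$, then $m_i=\rho_is<\lambda$ there. Otherwise let $s_i<s^*$ solve $\lambda(s_i)=\rho_is_i$. Then $m_i<\lambda$ on $(0,s_i)$, and $\dot\lambda<\rho_i$ on $[s_i,s^*)$. Since $\dot m_i=\rho_i$ whenever $m_i\le\lambda$, it follows that $m_i>\lambda$ on $(s_i,s^*)$.

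Thus $\sum_ia_i$ is a nondecreasing step function on $(0,s^*)$. By (a) we have $y\sum_ia_i\le2/3$, and so $\sum_ia_i\le2/(3y(s^*))$ on this whole interval. Integrating (6) gives

$$
s^*\le\tfrac12\psi(2/3)\,y(s^*)^2<y(s^*)^2,
$$

because $\psi(2/3)=\tfrac92\ln3-3<2$. Hence $s^*=T$, and every $O_i$ has the form $(\ell_i,y_0)$.

**8. Formula (5).** Take any admissible $a_i,\ell_i$ and the plan they define. Then $T=D(y_0)$, and fire at agent $i$ stops at $s=D(\ell_i)$. If $f_i$ has the value $\bar f$ at that moment, the agent costs at most

$$
\frac{w_i^2-\bar f^2}{2\rho_ia_i}+\bar fD(\ell_i)\ \le\ \frac{w_i^2}{2\rho_ia_i}+\frac{\rho_ia_i}2D(\ell_i)^2 .
$$

So the expression in (5) is at least the cost of the plan, and hence at least $V$.

For our optimal plan and the best reply $q$, both estimates are equalities. Indeed, $q_i=1$ after the fire stops, and $\bar f=a_im_i=\rho_ia_iD(\ell_i)$ at that moment. For an agent that is never attacked, equality holds with $\ell_i=y_0$ and $a_i=w_i/(\rho_iT)$. This proves (d). ∎

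By (c), an agent under fire receives the same share of Blue's fire as it contributes to Red's attrition rate. When $F\le3c$, the battle has at most $n+1$ stages. Blue opens fire simultaneously on the Red force and on all the agents it will ever attack. It reduces the fire at these agents in proportion to $R$, and releases them in increasing order of threatening rate. The last agent is released when its current threatening rate $\rho_1R$ is exactly twice that of the Red force.

## 3 Numerical illustrations

### 3.1 Experiment 1: One vulnerable supply agent

Let $R_0=120$, $A_0^1=10$, $(\alpha_d^1,\alpha_c^1)=(0.2,0.6)$ and $r_R=r_1=0.5$. The threatening rates are $b_0=0.3$ and $b_1=2.4$. Equation (2) gives $\beta=0.15$ and $\bar q_1=1/4$, so Theorem 1 places $N_*$ and $N$ between $92.9$ and $107.4$.

Since $F=3c$, formula (5) applies. Its minimum is $V\approx10336$, attained at $a_1\approx0.00150$ and $\ell_1\approx20.6$. Blue starts with 36% of its fire on the agent and reduces this share in proportion to $R$. It releases the agent when $R\approx10.3$. Red's best reply starts at $q_1\approx0.28$ and reaches $q_1=1$ at that moment.

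| Red | Blue's fire allocation | Force needed |
|---|---|---|
| cannot disconnect | destroy $A^1$, then $R$ | 87.6 |
| can disconnect | optimal plan | 101.7 |
| can disconnect | best plan with one target at a time | 131.5 |

With $B_0=120$, the optimal plan wins with about 64 troops against Red's best reply. Every plan that fires at one target at a time can be defeated.

### 3.2 Experiment 2: Two moderately vulnerable supply agents

We take the data of Experiment 3 in [13], with the agents renumbered: $R_0=120$, $r_R=0.5$, $c=0.25$, $(w_1,w_2)=(0.2,0.25)$ and

$$
b_0=0.35,\qquad b_1=0.48,\qquad b_2=0.3 .
$$

Equation (2) gives $\beta=1/3$ and $\bar q=(5/6,\,1)$. By disconnecting the first agent for one sixth of the time, Red ensures that Blue needs more than $138.5$ troops. An attack on $R$ alone needs about $142.0$. So no way of attacking the supply, adaptive or not, reduces the required force by as much as 2.5%.

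## 4 Conclusion

We have studied the NCW-type model with linear supply when Red controls its connections. Concentrated attacks on supply then gain nothing, and an optimal plan attacks the agents only while also firing at the Red force. The threatening rates determine the required force to within a factor $2/\sqrt3$, and they order the periods of fire. The exact worst-case worth of disconnection is a factor $\sqrt{\kappa_n}$ in Blue's troops.

Two questions remain open. When $F>3c$, we have not determined whether each set $O_i$ is an interval. For a Blue force that adapts during the battle, we have the two-sided bound of Theorem 1 and the sharp worst case of Theorem 2, but not the exact value for all parameters.

## References

1. Lanchester FW. *Aircraft in Warfare: The Dawn of the Fourth Arm.* Constable, London; 1916.
2. Deitchman SJ. A Lanchester model of guerrilla warfare. Operations Research. 1962.
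3. Taylor JG. Lanchester-type models of warfare and optimal control. Naval Research Logistics Quarterly. 1974.
4. Lin KY, MacKay NJ. The optimal policy for the one-against-many heterogeneous Lanchester model. Operations Research Letters. 2014.
5. Kaplan EH, Kress M, Szechtman R. Confronting entrenched insurgents. Operations Research. 2010.
6. Slavík A, Švígler V. Optimal allocation in combat models with multiple battlefields. arXiv:2610.03336; 2026.
7. Weiss HK. Some differential games of tactical interest and the value of a supporting weapon system. Operations Research. 1959.
8. Isaacs R. *Differential Games.* Wiley, New York; 1965.
9. Kawara Y. An allocation problem of support fire in combat as a differential game. Operations Research. 1973.
10. Taylor JG, Brown GG. An examination of the effects of the criterion functional on optimal fire-support policies. Naval Research Logistics Quarterly. 1978.
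11. Shim Y, Atkinson MP. An analysis of artillery shoot-and-scoot tactics. Naval Research Logistics. 2018.
12. Kim D, Moon H, Shin H. Some properties of nonlinear Lanchester equations with an application in military. Journal of Statistical Computation and Simulation. 2017.
13. Nguyen NH, Vu MA, Ta AN, Bui DV, Hy MD. Optimizing fire allocation in a NCW-type model. arXiv:2008.05250; 2020.
14. Nguyen NH, Vu MA, Ta AN, Hy MD, Do TA. Optimization in a non-linear Lanchester-type model involving supply units. arXiv:2010.04959; 2020.
15. Vu MA, Nguyen NH, Nguyen HLT, Ta AN, Nguyen MH. Optimal fire allocation in a combat model of mixed NCW type. arXiv:2104.02983; 2021.
16. Karlin AR, Manasse MS, McGeoch LA, Owicki S. Competitive randomized algorithms for nonuniform problems. Algorithmica. 1994.
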